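# On the compressibility of functions in two coordinate systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function can have low tensor rank merely because it is aligned with the coordinate axes. We determine when a function in $L^2(\mathbb R^d)$, $d\ge2$, can be aligned with two orthonormal coordinate systems at once. Suppose that the orthogonal matrix relating the systems is indecomposable and has a transcendental entry. Then every function of unit norm that is within $\epsilon$ of multilinear rank $r$ in both systems is within $6d\epsilon$ of a sum of $N$ isotropic complex Gaussians, where $N$ depends only on $r$, $\epsilon$, and the matrix. Such a function is therefore compressible in every orthonormal system. For all other orthogonal matrices, no such $N$ exists. For fixed $d$ and almost every matrix, $N$ is quasi-polynomial in $r/\epsilon$, and for $d=2$ no polynomial bound holds. The classification extends to any finite number of coordinate systems.

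## 1. Introduction

Low rank tensor formats make it possible to compute with multivariate functions in approximation theory, differential equations, and data analysis [8, 9]. They succeed only on functions that are compressible. Shi and Townsend [14] trace compressibility to algebraic structure, smoothness, and displacement structure. They also name a fourth source, for which they obtain no bounds: alignment with the coordinate axes. Trefethen [17] argues that alignment and localization are what low rank methods exploit, and [16] gives further examples of coordinate dependence. For instance, $|x_1|e^{-|x|^2}$ has rank one only because of the direction of its kink.

Other functions owe nothing to the axes. An *isotropic Gaussian*
$$
g(x)=c\exp(-\gamma|x|^2+b\cdot x),\qquad c,\gamma\in\mathbb C,\quad \operatorname{Re}\gamma>0,\quad b\in\mathbb C^d,
$$
has rank one in every orthonormal coordinate system. The obvious test for alignment is to rotate the axes once and compress again. We ask what this test proves. If $\|f\|=1$ and $f$ is within $\epsilon$ of rank $r$ both before and after an orthogonal change of variables $Q$, must
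$$
\|f-(g_1+\cdots+g_N)\|=\mathcal O(\epsilon)\tag{1.1}
$$
hold with isotropic Gaussians $g_k$ and with $N$ independent of $f$? The answer depends on the arithmetic of $Q$.

- **Transcendental rotations:** If $Q$ is indecomposable and has a transcendental entry, then (1.1) holds. No smoothness or decay is assumed beyond $f\in L^2$ (see Theorem 2.1).
- **Algebraic or decomposable rotations:** For every other $Q$, there are functions that are uniformly compressible in both systems but become incompressible in almost every third system (see Theorem 2.3).
- **The number of Gaussians:** For fixed $d$ and almost every $Q$, one can take $N=\exp(\mathcal O(\log^{C}(2r/\epsilon)))$. When $d=2$, a polynomial bound is impossible (see Corollary 2.2 and Theorem 2.4).

For example, a plane rotation with slope $\pi$ detects all alignment, while one with slope $1$ or $\sqrt2$ does not.

The case $r=1$ is the subject of the Kac–Bernstein and Darmois–Skitovich theorems, which characterize Gaussians by factorization in two coordinate systems. Cuesta [3] proves a stable version for quantum states under moment assumptions, and [18] contains an exact multimode version. No arithmetic condition arises at rank one. For the angle $\pi/4$, exact finite rank leads to a functional equation of Rochberg and Rubel [12], which has theta function solutions. We know of no earlier classification for approximate higher rank.

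Our proof follows the outline of the inverse theorem for the Gowers $U^3$ norm [6, 7], which combines the Balog–Szemerédi–Gowers theorem, a symmetry argument, and Freiman's theorem. Here the symmetry argument is applied at two scales, and this produces a planar set that is almost invariant under a dilation. Finite sets with that property were studied by Konyagin and Łaba [10], Sanders [13], and Conlon and Lim [2]. We need an analogue for sets of positive area, which we prove in Section 4.

Throughout, $d$ is fixed. Our bounds are quasi-polynomial in $1/\epsilon$, not polylogarithmic, and we do not optimize their exponents.

### 1.1. Notation

**Norms and constants.** For functions, $\|\cdot\|$ is the $L^2$ norm. The letter $C$ denotes constants that may change from line to line.

**Sets.** We write $|X|$ for the area of $X\subset\mathbb R^2$ and $\#A$ for the size of a finite set. Sums of sets are Minkowski sums. For a positive integer $l$, $lX$ is the $l$-fold sum. For $0<t<1$, $tX$ is the dilate.

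**Transcendence measure.** For $D\ge1$, let $\Delta_t(D)$ be the minimum of $|P(t)|$ over nonzero integer polynomials $P$ of degree at most $D$ with coefficients bounded by $e^D$. Put
$$
\Psi_t(D)=\big(e^D/\Delta_t(D)\big)^D .
$$
This is finite when $t$ is transcendental. It increases with $D$ and satisfies $\Psi_t(D)\ge e^D$ and $\Psi_t(D)^m\le\Psi_t(mD)$ for $m\ge1$.

### 1.2. Summary of paper

Section 2 defines the ranks and states the classification. Section 3 converts low rank into almost invariance under a dilation, and Section 4 describes the almost invariant sets. Section 5 proves the upper bound. Section 6 gives the examples that establish the converse and the lower bound.

## 2. Ranks in rotated coordinates

### 2.1. Tensor formats and unfoldings

For an orthogonal matrix $Q$, let $\operatorname{rank}_\epsilon(f;Q)$ be the least $r$ such that $\|f-G(Q\,\cdot)\|\le\epsilon$ for some $G\in U_1\otimes\cdots\otimes U_d$, where $U_j\subset L^2(\mathbb R)$ and $\dim U_j\le r$. This is the numerical multilinear rank, associated with the Tucker format. Canonical polyadic (CP) rank $r$ implies multilinear rank at most $r$, and tensor-train rank $r$ implies multilinear rank at most $r^2$. Our hypotheses therefore cover all three formats.

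For a unit vector $\omega$, the *unfolding of $f$ in direction $\omega$* is the operator with kernel $f(s\omega+y)$, where $s\in\mathbb R$ and $y\in\omega^\perp$. We write $\|f\|_\omega$ for its largest singular value. We write $\operatorname{rank}_\epsilon(f;\omega)$ for the least rank of a kernel within $\epsilon$ of it in $L^2$. Projecting in each variable gives
$$
\max_\omega\operatorname{rank}_\epsilon(f;\omega)\le\operatorname{rank}_\epsilon(f;Q)\le\max_\omega\operatorname{rank}_{\epsilon/\sqrt d}(f;\omega),\tag{2.1}
$$
where $\omega$ runs over the rows of $Q$.

### 2.2. The classification

Let $d\ge2$, and let $\Omega$ be a finite set of unit vectors in $\mathbb R^d$, such as the rows of one or more orthogonal matrices. Join two indices $i\ne j$ if $\omega_i\omega_j\ne0$ for some $\omega\in\Omega$. We call $\Omega$ *connected* if this graph on $\{1,\dots,d\}$ is connected. For the rows of $Q$, this says that $Q$ is *indecomposable*: no permutation of its rows and columns makes it block diagonal.

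If a unit vector $\omega$ has a transcendental entry, then some ratio
$$
t=(\omega_j/\omega_i)^2\in(0,1)\tag{2.2}
$$
is transcendental. Indeed, let $|\omega_i|$ be maximal. If all the ratios $(\omega_j/\omega_i)^2$ were algebraic, then so would be their sum $\omega_i^{-2}$, and hence every entry.

**Theorem 2.1.** *Let $\Omega$ be connected and contain a vector with a transcendental entry, and let $t$ be a transcendental ratio (2.2) of that vector. Let $r\ge1$ and $0<\epsilon<1$. Suppose that $\|f\|\le1$ and*
$$
\operatorname{rank}_\epsilon(f;I)\le r,\qquad \operatorname{rank}_\epsilon(f;\omega)\le r\quad\text{for all }\omega\in\Omega .
$$
*Then $f$ is within $6d\epsilon$ of a sum of*
$$
N\le\Psi_t\big(C\log^{C_0}(2r/\epsilon)\big)\tag{2.3}
$$
*isotropic Gaussians. Here $C_0$ is absolute, and $C$ depends only on $d$ and the smallest modulus of a nonzero entry in $\Omega$. In particular, $f$ is within $6d\epsilon$ of CP rank $N$ in every orthonormal coordinate system.*

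A single vector without zero entries is connected, so one extra unfolding can be enough.

**Corollary 2.2.** *Let $\Omega=\{\omega\}$, or let $\Omega$ consist of the rows of $Q$. For almost every $\omega$, respectively $Q$, Theorem 2.1 holds with $N\le\exp(C\log^{4C_0}(2r/\epsilon))$, where $C$ depends on $\Omega$. The same is true of the plane rotation with slope $\pi$.*

*Proof.* It suffices to have $\Delta_t(D)\ge\exp(-CD^3)$. For an integer $D$, the definition of $\Delta_t(D)$ involves at most $e^{5D^2}$ polynomials. Each is smaller than $e^{-6D^3}$ in modulus only within $e^{-6D^2}$ of a root. The Borel–Cantelli lemma gives the bound for almost every $t$. The transcendence measure in [11] implies $\Delta_\pi(D)\ge\exp(-CD^3)$, which gives the bound for $t=\pi^{-2}$. ∎

Both assumptions on $\Omega$ are necessary.

**Theorem 2.3.** *Suppose that the finite set $\Omega$ is not connected, or that all its entries are algebraic. Then there are functions $f_n$, of unit norm and of rank one in the standard coordinates, such that*

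1. *$\sup_n\operatorname{rank}_\epsilon(f_n;\omega)<\infty$ for every $\omega\in\Omega$ and $\epsilon>0$, and*
2. *$\|f_n\|_\omega\to0$ for almost every unit vector $\omega$.*

*For each fixed $N$, the distance from $f_n$ to the sums of $N$ isotropic Gaussians therefore tends to $1$.*

The last assertion follows from the second, since that distance is at least $(1-N\|f_n\|_\omega^2)^{1/2}$ for large $n$. By (2.1), Theorems 2.1 and 2.3 decide the question (1.1) for every finite family of orthonormal coordinate systems.

**Theorem 2.4.** *Let $Q$ be a plane rotation with transcendental slope, and fix $0<\epsilon\le1/24$. There is $c>0$ such that, for arbitrarily large $r$, some rank one function $f$ of unit norm has $\operatorname{rank}_\epsilon(f;Q)\le r$ but is not within $1/2$ of any sum of fewer than $\exp(c\log^2r/\log\log r)$ isotropic Gaussians.*

### 2.3. Sumset estimates

We use four results on finite nonempty subsets of $\mathbb R^2$. The first three are in [15], and the fourth is [13, Thm. 1.1]. Here $K\ge2$ and the constants are absolute.

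- **(Ruzsa)** $\#U\cdot\#(V-W)\le\#(U+V)\cdot\#(U+W)$.
- **(Plünnecke–Ruzsa)** If $\#(A+B)\le K\#A$, then $\#(lB-mB)\le K^{l+m}\#A$.
- **(Balog–Szemerédi–Gowers)** If $a_1+a_2=a_3+a_4$ has at least $(\#A)^3/K$ solutions in $A$, then some $A'\subset A$ satisfies $\#A'\ge K^{-C}\#A$ and $\#(A'+A')\le K^C\#A$.
- **(Sanders)** If $\#(A+A)\le K\#A$, then $2A-2A$ contains a progression $\{\sum_{j\le k}n_jx_j:n_j\in\mathbb Z,\ |n_j|\le N_j\}$ with $k\le C\log^6K$ and at least $\exp(-C\log^7K)\#A$ elements.

The first two also hold for areas of compact sets of positive area. To see this, cover the sets by squares of a grid and let the mesh size tend to zero.

## 3. Ambiguity functions

For $Z=(y,\xi)\in\mathbb R^2$, define $W(Z)u(x)=e^{2\pi i\xi(x-y/2)}u(x-y)$ on $L^2(\mathbb R)$. Then $W(Y)W(Z)=e^{\pi i[Y,Z]}W(Y+Z)$, where $[(y',\xi'),(y,\xi)]=\xi'y-\xi y'$. We use the Fourier transform $\widehat\phi(Y)=\int\phi(Z)e^{2\pi i[Y,Z]}\,dZ$.

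Put $\chi_T(Z)=\operatorname{tr}(TW(Z))$. The map $T\mapsto\chi_T$ extends to a unitary map from the Hilbert–Schmidt operators onto $L^2(\mathbb R^2)$, with inverse $T=\int\chi_T(-Z)W(Z)\,dZ$ [4, Ch. 1]. For positive trace class operators $S$ and $T$, it follows that
$$
\widehat{\chi_S\overline{\chi_T}}\,(Y)=\operatorname{tr}\big(SW(Y)TW(Y)^*\big).\tag{3.1}
$$

The *ambiguity function* of a unit vector $u$ is $A_u(Z)=\langle W(Z)u,u\rangle$, and we set $p_u=|A_u|^2$. This function is even and continuous. By (3.1),
$$
0\le p_u\le1,\qquad \int p_u=1,\qquad \widehat{p_u}=p_u .\tag{3.2}
$$

Let $u=u_1\otimes\cdots\otimes u_d$ have unit factors, and let $T$ be its unfolding in direction $\omega$. Applying $W(Z)$ in the variable $\omega\cdot x$ is the same as applying $\bigotimes_kW(\omega_kZ)$. Thus $\chi_{TT^*}(Z)=\prod_kA_{u_k}(\omega_kZ)$, and for $i\ne j$,
$$
\|u\|_\omega^4\le\operatorname{tr}\big((TT^*)^2\big)\le\int p_{u_i}(\omega_iZ)\,p_{u_j}(\omega_jZ)\,dZ .\tag{3.3}
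$$

### 3.1. Chirps

A *chirp* of length $\ell$ and curvature $\alpha$ is a unimodular multiple of $\ell^{-1/2}1_J(x)e^{\pi i\alpha x^2+2\pi i\beta x}$, where $J$ is an interval of length $\ell$ and $\alpha,\beta\in\mathbb R$. Let $\|u\|_*$ be the supremum of $|\langle u,a\rangle|$ over all chirps $a$. Direct integration gives
$$
p_a(y,\xi)=1_{|y|\le\ell}\,\frac{\sin^2\big(\pi(\ell-|y|)(\xi-\alpha y)\big)}{\pi^2\ell^2(\xi-\alpha y)^2}\le\frac{2\cdot1_{|y|\le\ell}}{1+\ell^2(\xi-\alpha y)^2}.\tag{3.4}
$$

**Lemma 3.1.** *If $\|u\|=1$ and $E\subset\mathbb R^2$ is bounded and convex, then $\int_Ep_u\le C(1+|E|)\|u\|_*^2$.*

*Proof.* Let $a$ be a chirp and $Z_0\in\mathbb R^2$. Plancherel's theorem, with (3.2) and then (3.1), gives
$$
\int p_u(Z)p_a(Z-Z_0)\,dZ\le\int p_up_a=\int|\langle u,W(Y)a\rangle|^4\,dY\le\|u\|_*^2 .
$$
The last step uses that $W(Y)a$ is a chirp and that $\int|\langle u,W(Y)a\rangle|^2dY=1$.

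By (3.4), $p_a\ge\pi^{-2}$ on the parallelogram $\{|y|\le\ell/2,\ |\xi-\alpha y|\le1/(2\ell)\}$. By John's theorem, $E$ lies in an ellipse of area $C|E|$, and hence in a parallelogram of area $C|E|$ with two vertical sides. For suitable $\ell$ and $\alpha$, this is covered by $C(1+|E|)$ translates of the first parallelogram. ∎

**Lemma 3.2.** *Let $u=u_1\otimes\cdots\otimes u_d$ with all $\|u_k\|\le1$. Suppose that $i\ne j$, $\omega_i\omega_j\ne0$, and $u_i$ is a chirp. Then, with $C$ depending only on a lower bound for $|\omega_i|$ and $|\omega_j|$:*

1. *$\|u\|_\omega^4\le C\|u_j\|_*^2$.*
2. *If $u_j$ is also a chirp, then the two lengths and curvatures satisfy*
$$
\|u\|_\omega^4\le C\min\Big\{\frac{\ell_i}{\ell_j},\ \frac{\ell_j}{\ell_i},\ \frac1{\ell_i\ell_j|\alpha_i-\alpha_j|}\Big\}.
$$

*Proof.* We may normalize the factors and use (3.3). By (3.4), $p_{u_i}\le C\sum_{m\in\mathbb Z}(1+m^2)^{-1}1_{E_m}$, where the $E_m$ are parallelograms of area $2$. Lemma 3.1 gives the first claim.

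For the second, bound $p_{u_i}$ by $1_{|y|\le\ell_i}$ and $p_{u_j}$ by (3.4), and integrate in $\xi$ first. This gives $C\ell_i/\ell_j$, and symmetry gives $C\ell_j/\ell_i$. For the last bound, apply (3.4) to both factors and integrate in the variables $\xi-\alpha_iy$ and $\xi-\alpha_jy$. ∎

### 3.2. Sets on which an ambiguity function is large

For a compact set $X$, put $c_X=1_X*1_{-X}$. This function is even, with $0\le c_X\le|X|$, $\int c_X=|X|^2$, and $\widehat{c_X}=|\widehat{1_X}|^2$. The next lemma is our form of the symmetry argument of [7].

**Lemma 3.3.** *If $\|u\|=1$, $|X|>0$, and $|A_u|\ge\eta>0$ on $X$, then $\int c_X\widehat{c_X}\ge\eta^8|X|^5$.*

*Proof.* Let $T=\int_X\theta(Z)W(Z)\,dZ$ with $\theta=\overline{A_u}/|A_u|$. This operator is Hilbert–Schmidt, and $\langle Tu,u\rangle\ge\eta|X|$. Hence $S=T^*T$ has a unit eigenvector $\psi$ with eigenvalue $\lambda\ge\eta^2|X|^2$. Multiplying out $T^*T$ shows that $|\chi_S|\le c_X$, so
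$$
\lambda=\langle S\psi,\psi\rangle\le\int c_X|A_\psi|\le|X|\Big(\int c_Xp_\psi\Big)^{1/2}.
$$
Since $S\ge\lambda\psi\psi^*$, (3.1) gives $\widehat{|\chi_S|^2}\ge\lambda^2p_\psi$. Therefore
$$
|X|\int c_X\widehat{c_X}\ge\int|\chi_S|^2\,\widehat{c_X}=\int\widehat{|\chi_S|^2}\,c_X\ge\lambda^2\int c_Xp_\psi\ge\frac{\lambda^4}{|X|^2}\ge\eta^8|X|^6 .\qquad∎
$$

The lemma says, roughly, that $X$ is comparable to its own Fourier dual. Dilating a set by $s$ dilates its dual by $1/s$. If the lemma applies to both $X$ and $sX$, then $X$ should be comparable to $s^2X$. We now prove this.

**Proposition 3.4.** *Let $0<s<1$ and $t=s^2$. Let $u,v$ be unit vectors with $\int p_u(Z)p_v(sZ)\,dZ\ge\delta>0$. Write $a\lesssim b$ for $a\le(2/(s\delta))^Cb$ with $C$ absolute. Then there is a compact set $X$ with*
$$
1\lesssim|X|\lesssim1,\qquad p_u\gtrsim1\ \text{on }X,\qquad|X+X|\lesssim1,\qquad|X+tX|\lesssim1 .
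$$

*Proof.* Put $\eta^2=s^2\delta/4$. The regions $p_u(Z)\le\eta^2$ and $p_v(sZ)\le\eta^2$ each contribute at most $\delta/4$ to the integral. The open set on which both functions exceed $\eta^2$ thus has area between $\delta/2$ and $\eta^{-2}$. It contains a set $X_0=A_0+[0,h]^2$ of area at least $\delta/4$, where $A_0\subset h\mathbb Z^2$ is finite.

Lemma 3.3, the Cauchy–Schwarz inequality, and Plancherel's theorem give $\int c_{X_0}^2\gtrsim1$. This integral is at most $9h^6$ times the number of solutions of $a_1+a_2=a_3+a_4$ in $A_0$. By the Balog–Szemerédi–Gowers theorem, some union of grid squares $X\subset X_0$ has $|X|\gtrsim1$ and $|X+X|\lesssim1$. Then also $|X-X|\lesssim1$.

Define $\phi_1=\widehat{c_X}/|X|^2$ and $\phi_2(Z)=\phi_1(tZ)$, both with values in $[0,1]$. Apply Lemma 3.3 to $(u,X)$ and to $(v,sX)$. Since $\int c_{sX}\widehat{c_{sX}}=s^8\int c_X(Z)\widehat{c_X}(tZ)\,dZ$, we obtain
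$$
\int_X\int_X\phi_i(x-y)\,dx\,dy\gtrsim1,\qquad i=1,2 .
$$
Hence there are points $y_i$, a number $b\gtrsim1$, and compact sets $X_i\subset X$ with $|X_i|\gtrsim1$, such that $\phi_i(x-y_i)\ge b$ on $X_i$. The function $z\mapsto|X_1\cap(X_2+z)|$ has integral $|X_1||X_2|$ and is supported in $X-X$. So some $X'=X_1\cap(X_2+z)$ has $|X'|\gtrsim1$.

The functions $\phi_i$ are continuous and positive definite with $\phi_i(0)=1$. We can therefore write $\phi_i(x-y)=\langle w_i(x),w_i(y)\rangle$ for continuous families of unit vectors in a Hilbert space. The vector $\int_{X'}w_1(x)\otimes w_2(x-z)\,dx$ has inner product at least $b^2|X'|$ with the unit vector $w_1(y_1)\otimes w_2(y_2)$. Computing its squared norm gives
$$
b^4|X'|^2\le\int_{X'}\int_{X'}(\phi_1\phi_2)(x-y)\,dx\,dy\le|X'|\int\phi_1\phi_2 .
$$
By Plancherel's theorem, $\|1_X*1_{-tX}\|^2=t^4|X|^4\int\phi_1\phi_2\gtrsim1$. This convolution has integral $\lesssim1$, so its maximum is $\gtrsim1$. That is, some $Y=X\cap(tX+z')$ has $|Y|\gtrsim1$. Finally, Ruzsa's inequality gives
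$$
|Y|\,|X+tX|\le|Y+X|\,|Y-tX|\le|X+X|\,|X-X|\lesssim1 .\qquad∎
$$

## 4. Sets that are almost invariant under a dilation

A convex set $X$ satisfies $|X+tX|\le4|X|$ for $0<t<1$. For rational $t$, a thin neighborhood of a piece of a lattice satisfies a similar bound. We show that for transcendental $t$, such a bound forces $X$ to concentrate on a convex set.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $t\in(0,1)$ be transcendental, $K\ge3$, and $D=C_0\log^{C_0}K$. Let $X\subset\mathbb R^2$ be compact, with $|X|>0$, $|X+X|\le K|X|$, and $|X+tX|\le K|X|$. Then some compact convex set $E$ satisfies*
$$
|E|\le e^D|X|,\qquad|X\cap E|\ge|X|/\Psi_t(D).
$$

*Proof.* Call a quantity *moderate* if it is at most $\exp(C\log^CK)$ for an absolute $C$. The letter $L$ denotes moderate quantities, at least $2$, that may change from line to line. We choose $C_0$ last, so that $e^D$ exceeds all of them and $D\ge k+1$ for the integer $k$ below. Write $\Delta=\Delta_t(D)$.

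*Step 1: reduction to a progression.* Let $H=2X-2X$. The Plünnecke–Ruzsa inequality for $X$ and $X\cup tX$ bounds both $|tH+X|$ and $|H+H+X|$ by $K^C|X|$. Take a maximal family of disjoint translates $z+X$ with $z\in tH$, and another with $z\in H+H$. These show that $tH$ and $H+H$ are each covered by $K^C$ translates of $X-X\subset H$. By induction on $m$,
$$
|H+tH+\cdots+t^mH|\le K^{C(m+1)}|X| .
$$

Apply Sanders's theorem to the points of $h\mathbb Z^2$ whose centered squares of side $h$ meet $X$. For small $h$, this gives $k\le C\log^6K$ and a set
$$
\mathcal P=\Big\{y+\sum_{j=1}^kn_jx_j:\ |y|_\infty\le h/2,\ n_j\in\mathbb Z,\ |n_j|\le N_j\Big\},\qquad N_j\ge1,
$$
that lies within $Ch$ of $H$. For $h$ small enough,
$$
|\mathcal P|\ge|X|/L,\qquad|X-\mathcal P|\le L|X|,\qquad|\mathcal P+t\mathcal P+\cdots+t^{k+1}\mathcal P|\le L|X| .\tag{4.1}
$$
By averaging, some translate of $\mathcal P$ meets $X$ in area at least $|X|/L$. It therefore suffices to cover $\mathcal P$ by $(L/\Delta)^k$ compact convex sets, each of area at most $L|X|$. We may assume that $k\ge1$.

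*Step 2: removing short relations.* This step uses a standard device from proofs of Freiman's theorem [1], arranged to be compatible with multiplication by $t$. For $0\le i\le k+1$, let $V_i$ consist of the pairs $(y,n)$, where $y\in\mathbb R^2$ and $n=(n_{lj})_{0\le l\le i,\,1\le j\le k}$ is a real array. These spaces are nested, and their dimensions are at most $\nu=2+k(k+2)$. Let $\Gamma_i\subset V_i$ be the subgroup on which $n$ is integral. Define
$$
\|(y,n)\|=\max\Big\{\frac{2|y|_\infty}{h},\ \max_{l,j}\frac{|n_{lj}|}{N_j}\Big\},\qquad \operatorname{ev}(y,n)=y+\sum_{l,j}n_{lj}t^lx_j .
$$
Let $S:V_i\to V_{i+1}$ multiply $y$ by $t$ and raise the index $l$ by one. Then $S$ is a contraction, $S\Gamma_i\subset\Gamma_{i+1}$, and $\operatorname{ev}\circ S=t\operatorname{ev}$. For $R\ge1$, the ball of radius $R$ in $\Gamma_i$ is covered by $(3R)^\nu$ translates of its unit ball. By (4.1),
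$$
|\operatorname{ev}\{\gamma\in\Gamma_i:\|\gamma\|\le R\}|\le(3R)^\nu L|X| .\tag{4.2}
$$

Call an element of $\Gamma_i\cap\ker\operatorname{ev}$ a *relation*. We construct subspaces $U_i\subset V_i$ spanned by relations. Start with $U_i=U_{i-1}+SU_{i-1}$, where $U_{-1}=0$. As long as some relation in $\Gamma_i\setminus U_i$ lies within distance $2$ of $U_i$, adjoin it.

Suppose that the current subspace has a basis of relations of norm at most $R$. Subtracting an integer combination of them reduces the new relation to norm at most $2+\nu R$. There are at most $\nu$ adjunctions in total. Thus every $U_i$ has a basis of relations of norm at most $R_0=(2\nu)^\nu$, which is moderate.

Give $\overline V_i=V_i/U_i$ the quotient norm, and let $\overline\Gamma_i$ be the image of $\Gamma_i$. The map $\operatorname{ev}$ descends to $\overline V_i$. It is the identity on the plane $\mathbb R^2=\{n=0\}$, so this plane embeds in $\overline V_i$. The projection of $U_i$ to the $n$ coordinates is a rational subspace, so $\overline\Gamma_i/\mathbb R^2$ is a lattice in $\overline V_i/\mathbb R^2$. Let $\mu$ be the measure on $\overline\Gamma_i$ that is area on each coset of $\mathbb R^2$. By construction,
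$$
\|\gamma\|>2\quad\text{for every nonzero }\gamma\in\overline\Gamma_i\cap\ker\operatorname{ev}.\tag{4.3}
$$
Hence $\operatorname{ev}$ is injective and measure preserving on the unit ball of $\overline\Gamma_i$. Each element of that ball has a representative in $\Gamma_i$ of norm at most $1+\nu R_0$. By (4.2),
$$
\mu\{\gamma\in\overline\Gamma_i:\|\gamma\|\le1\}\le L|X| .\tag{4.4}
$$

*Step 3: comparing volumes.* Let $W_i$ be the image of $V_0$ in $\overline V_i$, let $B_i$ be its closed unit ball, and put $G_i=W_i\cap\overline\Gamma_i$. Then
$$
\mathcal P\subset\operatorname{ev}(G_i\cap B_i),\qquad\text{so}\qquad\mu(G_i\cap B_i)\ge|X|/L .\tag{4.5}
$$
The space $W_i$ is spanned by $\mathbb R^2$ and $k$ elements of $G_i\cap B_i$. Thus $G_i/\mathbb R^2$ is a full lattice in $W_i/\mathbb R^2$, and each coset of $G_i$ in $W_i$ has a representative of norm at most $k$.

Normalize Lebesgue measure on $W_i$ so that $\operatorname{vol}_i(Y)$ is the mean of $\mu(G_i\cap(Y-w))$ over $w\in W_i/G_i$. Write $B_i(R)$ for the ball of radius $R$ in $W_i$. Then
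$$
\operatorname{vol}_i(B_i(R/2))\le\mu(G_i\cap B_i(R))\le\operatorname{vol}_i(B_i(R+k)).
$$
For the first inequality, translate each nonempty set $G_i\cap(B_i(R/2)-w)$ by the negative of one of its elements. For the second, use representatives with $\|w\|\le k$. Together with (4.4) and (4.5), these give
$$
|X|/L\le\operatorname{vol}_i(B_i)\le L|X|,\qquad\mu(G_i\cap B_i(1/2))\ge|X|/L .\tag{4.6}
$$

If $\gamma\in\overline\Gamma_i\setminus W_i$, then the sets $m\gamma+(G_i\cap B_i(1/2))$, for integers $0\le m\le1/(2\|\gamma\|)$, are disjoint and lie in the unit ball. By (4.4) and (4.6),
$$
\text{every }\gamma\in\overline\Gamma_i\text{ with }\|\gamma\|\le1/L\text{ lies in }G_i .\tag{4.7}
$$

*Step 4: lifting the dilation.* Inclusion induces a contraction $\iota$ of $W_i$ onto $W_{i+1}$. It preserves $\operatorname{ev}$ and maps $G_i$ into $G_{i+1}$. Since $2\le\dim W_i\le k+2$, there is an index $i\le k$ for which $\iota$ is bijective. Fix this $i$.

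Let $q$ be the index of $\iota G_i$ in $G_{i+1}$. Then $q\operatorname{vol}_i(B_i)=\operatorname{vol}_{i+1}(\iota B_i)\le\operatorname{vol}_{i+1}(B_{i+1})$, so $q\le L$ by (4.6).

Next, let $w\in B_{i+1}$ be nonzero and put $R=\|\iota^{-1}w\|$. The sets $(2m/R)w+\iota B_i(1/2)$, for integers $0\le m\le R/4$, are disjoint and lie in $B_{i+1}$. By (4.6), $R\le L$. Thus $\|\iota^{-1}\|\le L$.

Since $SU_i\subset U_{i+1}$, the map $S$ induces a contraction from $\overline\Gamma_i$ to $\overline\Gamma_{i+1}$. By (4.7), there is a moderate $L_0$ such that $Mx=q\,\iota^{-1}Sx$ is defined for all $x\in G_i$ with $\|x\|\le1/L_0$, and
$$
Mx\in G_i,\qquad\|Mx\|\le L_0\|x\|,\qquad\operatorname{ev}(Mx)=qt\operatorname{ev}(x).\tag{4.8}
$$

*Step 5: using transcendence.* If $G_i=\mathbb R^2$, then (4.4) and (4.5) finish the proof. Otherwise, let $x\in G_i\setminus\mathbb R^2$ have the least possible norm $\lambda$. The lattice $G_i/\mathbb R^2$ has rank at most $k$ and minimal distance $\lambda$. For $R\ge1$, it has at most $(3R)^k$ points of norm at most $R\lambda$.

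We claim that $\lambda\ge\Delta/L$. We may assume that $\lambda\le L_0^{-k}$, so that $x,Mx,\dots,M^kx$ are defined. Put $J=\lceil(3(k+1)L_0^k)^k\rceil$. Consider the $(J+1)^{k+1}$ combinations of these vectors with coefficients in $\{0,\dots,J\}$. They have norm at most $(k+1)JL_0^k\lambda$, so they occupy at most $J^{k+1}$ cosets of $\mathbb R^2$. Subtracting two that lie in the same coset gives integers $b_l$, not all zero, such that
$$
|b_l|\le J,\qquad y=\sum_{l=0}^kb_lM^lx\in\mathbb R^2,\qquad\|y\|\le L\lambda .
$$
By (4.8), $y=\operatorname{ev}(y)=P(t)\operatorname{ev}(x)$, where $P(T)=\sum_lb_lq^lT^l$. This is a nonzero integer polynomial of degree at most $k$ with moderate coefficients, so $|P(t)|\ge\Delta$.

Regard $\operatorname{ev}(x)$ as an element of $\mathbb R^2\subset G_i$. Its norm is at most $L\lambda/\Delta$. Now $x-\operatorname{ev}(x)$ is a nonzero element of $\overline\Gamma_i\cap\ker\operatorname{ev}$. By (4.3), $\lambda+L\lambda/\Delta>2$, which proves the claim.

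It follows that $G_i\cap B_i$ meets at most $(L/\Delta)^k$ cosets of $\mathbb R^2$. The map $\operatorname{ev}$ sends each intersection to a compact convex set, of area at most $L|X|$ by (4.4). These sets cover $\mathcal P$ by (4.5). ∎

## 5. Functions that are compressible in a transcendental direction

### 5.1. Approximating the factors by chirps

**Theorem 5.1.** *Let $s\in(0,1)$ be transcendental and $t=s^2$. If unit vectors $u,v$ satisfy $\int p_u(Z)p_v(sZ)\,dZ\ge\delta>0$, then*
$$
\|u\|_*\ge1/\Psi_t\big(C\log^{C_0}(2/(s\delta))\big),
$$
*where $C$ is absolute.*

*Proof.* Apply Theorem 4.1 to the set $X$ of Proposition 3.4, with $K=(2/(s\delta))^C$. The resulting convex set has $|E|\le e^DK^C$ and $\int_Ep_u\ge K^{-C}/\Psi_t(D)$. Now apply Lemma 3.1. ∎

The next lemma extracts the part of a function that correlates with chirps, without increasing its norm.

**Lemma 5.2.** *Let $u_1,\dots,u_r\in L^2(\mathbb R)$ be unit vectors and $\eta>0$. There are chirps $a_1,\dots,a_n$, with $n\le2r/\eta^2$, and an operator $0\le T\le I$ such that $\|(I-T)u_l\|_*\le\eta$ for all $l$, and*
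$$
Tu=\sum_{k=1}^n\langle(I-T)u,a_k\rangle a_k\qquad\text{for all }u\in L^2(\mathbb R).\tag{5.1}
$$

*Proof.* For a list of chirps, put $R=(I+\sum_ka_ka_k^*)^{-1}$ and $T=I-R$. Then $0\le T\le I$ and (5.1) holds. Start with the empty list. Whenever $|\langle Ru_l,a\rangle|>\eta$ for some $l$ and some chirp $a$, append $a$. This replaces $R$ by $R-Raa^*R/(1+\langle Ra,a\rangle)$. The nonnegative quantity $\sum_l\langle Ru_l,u_l\rangle$ starts at $r$ and drops by at least $\eta^2/2$ each time. ∎

### 5.2. Proof of Theorem 2.1

Renumber the coordinates so that $t=(\omega_j/\omega_1)^2$ for some $j$ and some $\omega=\omega^{(1)}\in\Omega$. By connectedness, we can also arrange that each $j\ge2$ has a *parent* $i<j$ and a vector $\omega^{(j)}\in\Omega$ whose $i$th and $j$th entries are nonzero.

Call a quantity *controlled* if it satisfies a bound of the form (2.3). The ratio $r/\epsilon$ is controlled, and so is a product of boundedly many controlled quantities.

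Put $\tau=\epsilon^2/3$. We say that replacing a function $F$ by $F'$ is *admissible* if, for some $\omega\in\Omega$,
$$
\|F'\|^2\le\|F\|^2+\tau,\qquad\|F-F'\|_\omega\le\tau/\sqrt r .
$$
Let $f_\omega$ be the rank $r$ truncated singular value expansion of $f$ in direction $\omega$. It is within $\epsilon$ of $f$ and has nuclear norm at most $\sqrt r$. For an admissible replacement, $|\langle F-F',f_\omega\rangle|\le\tau$. Hence $\|F'-f_\omega\|^2\le\|F-f_\omega\|^2+3\tau$, and
$$
\|F'-f\|\le\|F-f\|+3\epsilon .\tag{5.2}
$$
We make $2d-1$ admissible replacements.

*Stage 1: replacing the factors by chirps.* Orthogonal projection gives a function
$$
F_0=\sum_lc_l\,u^{(1)}_{l_1}\otimes\cdots\otimes u^{(d)}_{l_d},\qquad\|F_0-f\|\le\epsilon,\quad\|F_0\|\le1,\quad\sum_l|c_l|\le r^{d/2},
$$
with at most $r$ orthonormal factors in each variable. For $j=1,\dots,d$, apply Lemma 5.2 to the factors in the $j$th variable, with a tolerance $\eta_j$ to be chosen. This gives an operator $T_j$ built from $n_j$ chirps. Let $F_j$ be the result of applying $T_j$ to $F_{j-1}$ in that variable.

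We have $\|F_j\|\le\|F_{j-1}\|$. The difference $F_{j-1}-F_j$ is a combination, with coefficients $c_l$, of the products
$$
T_1u^{(1)}_{l_1}\otimes\cdots\otimes T_{j-1}u^{(j-1)}_{l_{j-1}}\otimes w\otimes u^{(j+1)}_{l_{j+1}}\otimes\cdots\otimes u^{(d)}_{l_d},\qquad w=(I-T_j)u^{(j)}_{l_j}.\tag{5.3}
$$
Here $\|w\|\le1$ and $\|w\|_*\le\eta_j$. The replacement is admissible if each product has $\|\cdot\|_{\omega^{(j)}}$ at most $\delta=\tau r^{-(d+1)/2}$.

Suppose that this fails for $j=1$. Then $\|w\|>\delta$. Normalize $w$, and apply (3.3) and Theorem 5.1 with $s=\sqrt t$. This gives a controlled upper bound on $1/\|w\|_*$ that does not depend on $\eta_1$. Taking $1/\eta_1$ to be twice that bound rules out the failure.

For $j\ge2$ with parent $i$, expand the $i$th factor of (5.3) using (5.1). The coefficients have modulus at most one. By Lemma 3.2(1), the product has $\|\cdot\|_{\omega^{(j)}}$ at most $Cn_i\eta_j^{1/2}$. This is at most $\delta$ for a controlled choice of $1/\eta_j$.

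Thus all $d$ replacements are admissible, and every $n_j$ is controlled.

*Stage 2: discarding anisotropic terms.* By (5.1), $F_d$ is a combination of $n_1\cdots n_d$ products of chirps, with coefficients of modulus at most one. Cut each axis at the endpoints of its chirps. This rewrites $F_d$ as a combination of a controlled number $M$ of products of chirps, again with coefficients of modulus at most one. Any two of these products are supported on the same box or on boxes with disjoint interiors. We may assume that $M\ge1$.

Put $\Lambda=(CMr/\tau)^4$ with $C$ large. For $j=2,\dots,d$ in turn, let $i$ be the parent of $j$, and assign to each remaining product the numbers
$$
\rho=\max\{\ell_i/\ell_j,\ \ell_j/\ell_i\},\qquad\kappa=\min\{\ell_i,\ell_j\}^2\,|\alpha_i-\alpha_j| .
$$
For some integer $1\le m\le M+1$, no value of $\kappa$ lies in $(m\Lambda,(m+1)\Lambda]$. Write the current function as $F'+F''$, where $F'$ consists of the terms with $\rho\le\Lambda$ and $\kappa\le m\Lambda$. Lemma 3.2(2) gives
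$$
\|F''\|_{\omega^{(j)}}\le CM\Lambda^{-1/4}\le\tau/\sqrt r .
$$

A product in $F'$ and a product in $F''$ are orthogonal unless they share a box. If they do, then they have the same $\rho$, so their values of $\kappa$ differ by at least $\Lambda$. In one of the variables $i,j$, their curvatures then satisfy $\ell^2|\alpha-\alpha'|\ge\Lambda/2$. Van der Corput's estimate $|\int_Je^{\pi i\alpha x^2+2\pi i\beta x}dx|\le C|\alpha|^{-1/2}$ bounds their inner product by $C\Lambda^{-1/2}$. Therefore
$$
\|F'\|^2\le\|F'+F''\|^2+CM^2\Lambda^{-1/2}\le\|F'+F''\|^2+\tau,
$$
and discarding $F''$ is admissible.

By (5.2), the function left after both stages is within $(6d-2)\epsilon$ of $f$.

*Stage 3: passing to Gaussians.* Put $\Lambda'=d(M+1)\Lambda^d$, and let $a$ be a surviving product. Translations, uniform dilations, and multiplication by $e^{\pi i\alpha|x|^2+2\pi i\beta\cdot x}$ all preserve isotropic Gaussians. The edges from each index to its parent form a spanning tree. Using these symmetries, we may therefore assume that
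$$
a(x)=\prod_j\ell_j^{-1/2}1_{[0,\ell_j]}(x_j)\,e^{\pi i\alpha_jx_j^2},\qquad1\le\ell_j\le\Lambda',\quad|\alpha_j|\le\Lambda' .
$$
Then $\|a(\cdot-y)-a\|\le C\Lambda'^2|y|^{1/2}$ for all $y$. Let $g$ be the isotropic Gaussian probability density of width $\sigma=(\epsilon/(CM\Lambda'^2))^2$. For large $C$, we have $\|a-a*g\|\le\epsilon/M$.

The convolution $a*g$ is the expectation of a random multiple of a translate of $g$, obtained by sampling the center with density $|a|/\|a\|_{L^1}$. This random Gaussian has norm $\|a\|_{L^1}\|g\|\le C(\Lambda'/\sigma)^{d/2}$. The mean of $n$ independent samples has mean squared error at most $C(\Lambda'/\sigma)^d/n$. So $a$ is within $2\epsilon/M$ of a sum of a controlled number of isotropic Gaussians.

Summing over the at most $M$ surviving products adds an error of at most $2\epsilon$. This proves the theorem. ∎

### 5.3. Functions on cubes

Tensors are often formed by sampling a function on a cube, as in [14]. Information on two cubes is enough for a local conclusion.

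**Corollary 5.3.** *Let $Q$ be indecomposable with a transcendental entry. Let $\|f\|\le1$ and $0<\epsilon<1/2$. Suppose that $f$ and $f(Q^T\cdot)$ are each within $\epsilon$ of multilinear rank $r$ in $L^2([-1,1]^d)$. Then, in $L^2(\{|x|\le1/2\})$, $f$ is within $13d\epsilon$ of a sum of $N$ isotropic Gaussians, where $N$ satisfies (2.3) with a larger $C$.*

*Proof.* Let $\zeta(x)=e^{-2m|x|^2}\sum_{k<m}(2m|x|^2)^k/k!$ with $m=\lceil C\log(1/\epsilon)\rceil$. Then $0\le\zeta\le1$. Tail bounds for the Poisson distribution give $\zeta\ge1-\epsilon$ for $|x|\le1/2$ and $\zeta\le\epsilon$ for $|x|\ge1$. The function $\zeta$ has multilinear rank at most $m$ in every orthonormal system. Thus $\zeta1_{|x|\le1}f$ is within $2\epsilon$ of multilinear rank $mr$ in both systems. Apply Theorem 2.1 to this function. ∎

## 6. Worked examples

We give three examples. The first two prove Theorem 2.3, and the third proves Theorem 2.4.

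### 6.1. A Gaussian with two widths

Suppose that $\Omega$ is not connected. Then there is a nonempty proper subset $J\subset\{1,\dots,d\}$ such that each $\omega\in\Omega$ is supported in $J$ or in its complement. Let $f_n$ be the normalization of $\exp(-\pi|x_J|^2-\pi|x_{J^c}|^2/n^2)$. It has rank one in the standard coordinates and in every direction of $\Omega$.

The normalization of $e^{-\pi x^2/n^2}$ has $p(y,\xi)=\exp(-\pi y^2/n^2-\pi n^2\xi^2)$. For $i\in J$ and $j\notin J$, (3.3) gives $\|f_n\|_\omega^4\le1/(n|\omega_i\omega_j|)$. This tends to zero for almost every $\omega$.

### 6.2. Gaussian bumps on a number field

For a finite set $\mathcal A\subset\mathbb R^d$, let $f_{\mathcal A,\sigma}$ be the normalization of $\sum_{a\in\mathcal A}e^{-|x-a|^2/\sigma^2}$. If $Q\mathcal A$ is a Cartesian product, then this function has rank one in the coordinates $Qx$. As $\sigma\to0$, normalized bumps at distinct points become orthonormal. For almost every $\omega$, the points of $\mathcal A$ have distinct projections onto both $\omega$ and $\omega^\perp$, and then
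$$
\|f_{\mathcal A,\sigma}\|_\omega\to(\#\mathcal A)^{-1/2}\qquad\text{as }\sigma\to0 .\tag{6.1}
$$

Suppose that all entries in $\Omega$ are algebraic. By the Gram–Schmidt process, each $\omega\in\Omega$ is a row of an orthogonal matrix with algebraic entries. Let $\mathbb K\subset\mathbb R$ be a number field, of degree $m$, that contains the entries of all these matrices. A rational basis of $\mathbb K$, used in each coordinate, gives a $\mathbb Q$-linear bijection $\theta:\mathbb Q^{md}\to\mathbb K^d$. Put
$$
\mathcal A_n=\theta\big(\mathbb Z^{md}\cap[-n,n]^{md}\big),\qquad f_n=f_{\mathcal A_n,\sigma_n}.
$$
Each $f_n$ has rank one in the standard coordinates. When $\mathbb K=\mathbb Q$, its factors are versions of the grid states of [5].

Choose $\sigma_n$ so small that the Gram matrix of the normalized bumps is within $1/n$ of the identity in operator norm. By (6.1), we may also require that $\|f_n\|_\omega\le2(\#\mathcal A_n)^{-1/2}$ outside a set of directions of measure $2^{-n}$. The Borel–Cantelli lemma gives the second assertion of Theorem 2.3.

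Let $Q$ be one of the chosen matrices. Then $Q\theta=\theta\widetilde Q$ for an invertible rational matrix $\widetilde Q$. Hence $Q\mathcal A_n$ is the image under $\theta$ of the points of the lattice $\widetilde Q\mathbb Z^{md}$ in the dilate by $n$ of $\Pi=\widetilde Q[-1,1]^{md}$. For some positive integer $q$, this lattice is a finite union of cosets of $q\mathbb Z^{md}$. Each coset is a Cartesian product.

Given $\epsilon$, choose finitely many disjoint axis-parallel boxes in $\Pi$ that fill all but a fraction $\epsilon^2/4$ of its volume. For large $n$, their dilates contain all but a fraction $\epsilon^2/2$ of the lattice points. Each pair of a box and a coset contributes a rank one function in the coordinates $Qx$. For large $n$, the omitted bumps contribute norm at most $\epsilon$ to $f_n$.

The number of pairs does not depend on $n$, and each of the finitely many remaining $f_n$ has finite rank. So $\sup_n\operatorname{rank}_\epsilon(f_n;Q)<\infty$. By (2.1), this completes the proof of Theorem 2.3. ∎

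### 6.3. Gaussian bumps on a polynomial grid

The last example adapts the construction in [10] of finite sets with a small sum of dilates. Identify $\mathbb R^2$ with $\mathbb C$. Up to a real factor, $Q$ is multiplication by $1-i\lambda$, where $\lambda$ is real and transcendental.

For a large integer $m$, put $B=\lceil4m/\epsilon^2\rceil$. Let $\mathcal B$ be the set of $(z_1,\dots,z_m)\in\mathbb Z[i]^m$ with $|\operatorname{Re}z_l|,|\operatorname{Im}z_l|\le B^l$. Write $z(T)=\sum_{l=1}^mz_lT^l$, and put
$$
\mathcal A=\{z(\lambda):z\in\mathcal B\}.
$$
This is a Cartesian product. Evaluation at $\lambda$ is injective, so $\#\mathcal A\ge2B^{m(m+1)}$.

The polynomials $z'(T)=(1-iT)z(T)$, with $z\in\mathbb Z[i]^m$, are exactly the polynomials $\sum_{l=1}^{m+1}z'_lT^l$ over $\mathbb Z[i]$ that vanish at $-i$. Each is determined by its first $m$ coefficients $z'_l=z_l-iz_{l-1}$, where $z_0=0$. This substitution is a bijection of $\mathbb Z[i]^m$. On $\mathcal B$, it shifts each real coordinate of $z_l$ by at most $B^{l-1}$. It therefore moves at most a fraction $m/B$ of $\mathcal B$ out of $\mathcal B$.

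Consequently, $(1-i\lambda)\mathcal A$ differs in at most $(\epsilon^2/2)\#\mathcal A$ points from
$$
\mathcal A'=\{z'(\lambda):\ z'(-i)=0,\ (z'_1,\dots,z'_m)\in\mathcal B\}.
$$
Write $z'=a+ib$ with integer polynomials $a$ and $b$. The condition $z'(-i)=0$ says that $a(-i)$ and $-ib(-i)$ have a common value $\zeta\in\mathbb Z[i]$. It also gives $|z'_{m+1}|\le3B^m$, and hence $|\zeta|\le5B^m$. For fixed $\zeta$, the conditions on $a$ and $b$ are independent. So $\mathcal A'$ is a disjoint union of at most $r=121B^{2m}$ Cartesian products.

For small $\sigma$, the rank one function $f=f_{\mathcal A,\sigma}$ thus satisfies $\operatorname{rank}_\epsilon(f;Q)\le r$. By (6.1), it is not within $1/2$ of any sum of at most $\#\mathcal A/2$ isotropic Gaussians. Finally,
$$
\log(\#\mathcal A/2)\ge m^2\log B\ge c\,\frac{\log^2r}{\log\log r},
$$
which proves Theorem 2.4. ∎
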